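# Neural Hybrid Equations in Dimension at Least Three: Exponential Mean-Square Rates and Algebraic Uniform Rates

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how the error of a ReLU neural hybrid equation, whose jumps are synchronized with a nominal system, depends on the size of its networks. Consider a hybrid system in dimension $n\ge3$ with Lipschitz flow and jump maps, and a compact set of initial conditions outside the jump set, from almost all of which solutions are unique. We prove that $O(\log(1/\varepsilon))$ neurons with parameters in $[-2,2]$ achieve root-mean-square error $\varepsilon$ on a bounded hybrid time horizon, with no additional state variables. The logarithm is optimal. If the error must be small for every initial condition, the optimal worst-case rate with $P$ parameters is instead $P^{-2/n}$, even with unrestricted weights. The logarithmic construction uses stiff dynamics and high-precision parameters.**

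## I. Introduction

Neural ordinary differential equations [3] and recurrent networks [4] are standard models of dynamical systems, and both have been extended [1], [5] to hybrid systems [2]. A basic question is how large the networks must be to reproduce solutions to a given accuracy. Ochoa and Sanfelice [1] pose it for *neural hybrid equations*, in which networks replace the flow and jump maps and the jump times are those of the nominal system. They give a uniform universal approximation theorem. For ReLU networks with $N$ neurons, they also give a mean-square error of order $1/N$, assuming Sobolev regularity above $n/2$ and a bi-Lipschitz jump map.

This rate, like those for continuous-time models in [6], [7], comes from approximating the right-hand side and propagating the error along solutions. For Lipschitz data, that method is limited to algebraic rates. The optimal uniform error of a ReLU network with $P$ parameters is of order $P^{-2/n}$ [8], and the rate remains algebraic in $L^2$ [9]. Much smaller models are known when one uses special activation functions [10], [11], or allows auxiliary states and reads off an output [12], [13]. The model of [1] offers neither option, since its entire state must stay near the nominal solution at all times.

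We show that solutions can nevertheless be approximated exponentially faster than right-hand sides. The contributions are the following.

1) For $n\ge3$, Lipschitz data, initial conditions outside the jump set, and almost everywhere unique solutions, we obtain mean-square error $\exp(-cN/n^2)$ for large $N$, with $c>0$ an absolute constant. At a sufficiently large fixed depth $d$, we obtain $O(N^{-cd/n})$.

2) We exhibit a polynomial system for which the mean-square error is at least a constant times $2^{-7N}$. Exponential convergence is therefore the best possible.

3) We prove that the optimal uniform error of solutions over Lipschitz systems is of order $P^{-2/n}$. The two error criteria of [1] thus require exponentially different network sizes, even for a single fixed system.

All three results include neural ODEs, as the case of an empty jump set. To our knowledge, they are new in that case too.

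## II. Preliminaries

### A. Notation

We write $|x|$ for the maximum norm, $\mathbf 1$ for the vector of ones, and $\operatorname{vol}$ for Lebesgue measure. Using the Euclidean norm changes errors by at most a factor $\sqrt n$. A *box* is a product of compact intervals. We set $\sigma(y):=\max\{0,y\}$ and
$$\operatorname{clip}(y,\gamma):=\max\{-\gamma,\min\{y,\gamma\}\},$$
both applied componentwise in $y$. Integrals of errors may be read as upper integrals.

### B. Neural Networks

A *ReLU network* of depth $d$ is a composition of $d+1$ affine maps with $\sigma$ applied between consecutive ones. Its number of *neurons* is the sum of its hidden widths. Its *parameters* are all entries of its weight matrices and bias vectors.

Let $b\ge\max\{n,8\}$ be a power of two, let $2^m=2b$, and let $\wedge(y):=1-|2y-1|$. Using the iterated tent map as in [21], define
$$\operatorname{tri}(y):=\tfrac12\wedge^{\circ m}(|y|/b).$$
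For $|y|\le b$, this is the distance from $y$ to $\mathbb Z$.

**Definition 2.1** (Elementary Map). *A map is* elementary *if it is a composition of $O(1)$ stages, each involving $O(n)$ real variables and doing one of the following:*

- *applying an affine map with coefficients of size at most $b^{O(1)}$;*
- *applying $\sigma$ or $\operatorname{tri}$ to some of the variables;*
- *appending the maximum of some of the variables.*

*The implied constants are absolute.*

**Lemma 2.2** (Network Realization). *An elementary map has Lipschitz constant at most $b^{O(1)}$. It is realized by a ReLU network*

*(i) of width $O(n)$ and depth $O(\log b)$, with parameters in $[-2,2]$;*

*(ii) of width $O(nb^{1/p})$ and depth $O(p+\log n)$, for each integer $p\ge1$.*

*Proof.* Each stage has Lipschitz constant at most $b^{O(1)}$. Carry each variable $y$ between stages as the pair $(\sigma(y),\sigma(-y))$. Maxima are computed by a binary tree from $\max\{y,y'\}=y+\sigma(y'-y)$.

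For (i), divide each affine map by a power of two that makes its coefficients at most one, and restore the scale with $O(\log b)$ doubling layers. Since $\wedge(y)=1-\sigma(2y-1)-\sigma(1-2y)$, each iterate of $\wedge$ takes one layer with parameters in $[-2,2]$.

For (ii), no doubling layers are needed. Split the $m$ iterates into at most $p$ groups of at most $\lceil m/p\rceil$. Each group is a scalar function with $O(b^{1/p})$ affine pieces, and so takes one layer of that width. ∎

We will use the elementary maps
$$\operatorname{saw}(y):=\operatorname{clip}\big(b(\operatorname{tri}(y+\tfrac14)-\tfrac14),\operatorname{tri}(y)\big),\qquad \operatorname{rd}(y):=y-\operatorname{saw}(y).$$
For integers $|i|\le b-1$ and $|y|\le\frac12-\frac1b$,
$$\operatorname{saw}(i+y)=y,\qquad \operatorname{rd}(i+y)=i.\tag{1}$$
Indeed, the second argument of $\operatorname{clip}$ is then $|y|$. The first is $by$ if $|y|\le\frac14$, and otherwise has the sign of $y$ and modulus at least one.

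## III. Approximation by Neural Hybrid Equations of Logarithmic Size

Consider the hybrid system $\mathcal H=(C,f,D,g)$ on $\mathbb R^n$ given by
$$\dot x=f(x)\quad x\in C,\qquad\qquad x^+=g(x)\quad x\in D.$$
Solutions are understood as in [1], [2], and are parameterized by flow time $t$ and jump count $j$. The set $\mathcal S^{\le\tau}_{\mathcal H}(\phi_0)$ consists of the maximal solutions from $\phi_0$, restricted to $t+j\le\tau$.

### A. Neural Hybrid Equations

Given ReLU networks $\hat f,\hat g:\mathbb R^n\to\mathbb R^n$, the neural hybrid equation of [1] is
$$\mathcal H_a:\ \begin{cases}\dot\eta=\hat f(\eta)&\text{when $\mathcal H$ flows}\\ \eta^+=\hat g(\eta)&\text{when $\mathcal H$ jumps.}\end{cases}$$
Size bounds for $\mathcal H_a$ refer to each of its two networks. Since these are globally Lipschitz, each nominal solution $\phi$ determines one neural solution $\psi$ with the same domain and initial condition. Define
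$$\mathcal E(\phi_0):=\sup\big\{|\phi(t,j)-\psi(t,j)|:\ \phi\in\mathcal S_{\mathcal H}^{\le\tau}(\phi_0),\ (t,j)\in\operatorname{dom}\phi\big\}.$$

This error dominates the Hausdorff distance between graphs used in [1]. Our lower bounds use systems without jumps whose solutions have speed at most one. For those systems, $\mathcal E$ is at most twice the graphical distance. All our rates therefore hold for that distance as well.

### B. Mean-Square Rates

**Assumption 3.1** (Nominal System and Initial Conditions). *The system $\mathcal H$, the set $K$, and the horizon $\tau>0$ satisfy:*

*(A1) $C$ and $D$ are closed, $f$ is Lipschitz relative to $C$, and $g$ is Lipschitz relative to $D$;*

*(A2) $K\subset C\setminus D$ is compact;*

*(A3) $\mathcal S_{\mathcal H}^{\le\tau}(\phi_0)$ is a singleton for almost every $\phi_0\in K$.*

No dwell time, transversality, or invertibility of $g$ is required.

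**Theorem 3.2** (Logarithmic Size). *There is an absolute constant $c_0$ with the following property. Let $n\ge3$ and let Assumption 3.1 hold. For each sufficiently small $\varepsilon>0$, there is a ReLU neural hybrid equation of width at most $c_0n$ and depth at most $c_0n\log(1/\varepsilon)$, with all parameters in $[-2,2]$, such that*
$$\int_K\mathcal E(\phi_0)^2\,d\phi_0\le\varepsilon^2.$$

**Corollary 3.3** (Rates in the Number of Neurons). *There is an absolute constant $c>0$ such that, under the hypotheses of Theorem 3.2 and for all large $N$, neural hybrid equations with at most $N$ neurons achieve*

*(i) $\int_K\mathcal E^2\le\exp(-cN/n^2)$, with parameters in $[-2,2]$;*

*(ii) $\int_K\mathcal E^2=O(N^{-cd/n})$ at each fixed depth $d\ge c^{-1}\log n$, with unrestricted parameters.*

In the proof, $\hat f$ is far from $f$. The leading digits of the neural state follow the nominal solution, while its remaining digits serve as memory. Fast motion within the error tolerance searches a table of values of $f$ and $g$ stored in one real number. The search also prepares the outcomes of future jumps, so that $\hat g$ only has to read them.

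The closest earlier result we know is that of Zhang, Lu, and Zhao [12]. They approximate a function of $n$ variables in $L^p$ by iterating a fixed-size ReLU map in dimension $5n+5$ and reading off the final state, and they discuss continuous-depth networks through Euler discretization. Computation by iterated narrow networks is also studied in [14]. Theorem 3.2 concerns exact solutions in the original dimension, along their whole domain.

Several ingredients are classical. Three-dimensional dynamics can simulate machines [15], [16]. Iterating a map by alternately updating copies of a state appears in Branicky [17], and our cyclic copying rule is modeled on Dijkstra's token ring [18]. Storing a table in a real weight and extracting its digits goes back to [19], [20].

**Remark 3.4** (Scope). The table has up to $\varepsilon^{-O(n)}$ digits, and our bound on the Lipschitz constant of $\hat f$ is $\varepsilon^{-O(n)}$. We make no claim about training or robustness to noise. Condition (A2) cannot simply be dropped. If $C=\varnothing$, $K=D=[0,1]^n$, and $\tau\ge1$, then $\mathcal E\ge|g-\hat g|$, and the worst-case rate is algebraic by [9].

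## IV. Construction of the Neural Hybrid Equation

### A. A Three-Block Relay

Split $x\in\mathbb R^n$ into the blocks
$$x^1:=(x_1,x_4,\dots,x_n),\qquad x^2:=x_2,\qquad x^3:=x_3,$$
with block indices taken modulo three. Let $T:\mathbb R^n\to\mathbb R^n$ and $v_1,v_2,v_3:\mathbb R^n\to(0,1]$ be Lipschitz. We call $T^k(x)$ the *target* of block $k$, and set $e_k(x):=|T^k(x)-x^k|$.

Fix $L\ge2$, $r\in(0,1]$, and $\Lambda\ge2/r$. Put
$$\ell:=10Lr,\qquad \zeta:=\exp(-\Lambda\ell/4),$$
and suppose that $L\zeta\le r/2$. Let $\nu$ equal one on $(-\infty,r]$, zero on $[2r,\infty)$, and be affine in between. Let $\mu(y):=\nu(y-r)$. The *relay* is the Lipschitz system
$$\begin{aligned}\dot x^k&=\operatorname{clip}\big(\Lambda(T^k(x)-x^k),\gamma_k(x)\big),\\ \gamma_k&:=\max\big\{\min\{\nu(e_{k-1}),v_k\},\ \mu(e_k)-\mu(e_{k+1})\big\}\in[0,1].\end{aligned}\tag{2}$$
The first term of $\gamma_k$ starts a block when its predecessor has nearly reached its target. The second lets the block finish converging while its successor moves.

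**Lemma 4.1** (One Phase). *Fix $k$, an initial state $\bar x$, and values $p,q$ of blocks $k-1,k$, respectively, such that*
$$\rho:=|\bar x^{k-1}-p|\le2r,\qquad \Delta:=|\bar x^k-q|\ge\ell.$$
*Let $B$ be the box on which $x^{k+1}=\bar x^{k+1}$, $|x^{k-1}-p|\le\rho$, and $x^k$ lies in the smallest box containing $\bar x^k$ and the closed ball of radius $2Lr$ about $q$. Suppose that, on $B$,*
$$T^{k-1}(x)=p,\qquad |T^k(x)-q|\le L|x^{k-1}-p|,\qquad v_k(x)=\bar v$$
*for a constant $\bar v$. Then the solution to (2) from $\bar x$ stays in $B$ up to a time $t^*$ at which*
$$e_k(x(t^*))=2r,\qquad |x^{k-1}(t^*)-p|\le\zeta,\qquad |\bar vt^*-\Delta|\le\ell/2.$$

*Proof.* First replace the equation for block $k+1$ by $\dot x^{k+1}=0$. On $B$, each other coordinate is stationary or moves toward a target in its own side of $B$. Hence $B$ is forward invariant for this modified Lipschitz system.

All speeds are at most one. For $t\le\ell/2$, we thus have
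$$e_k\ge\Delta-\ell/2-2Lr\ge3r.$$
Since $e_{k-1}\le2r$ on $B$, it follows that $\gamma_{k-1}=1$ during this time. Each coordinate $y$ of $x^{k-1}-p$ then satisfies $\dot y=-\operatorname{clip}(\Lambda y,1)$. It reaches $[-1/\Lambda,1/\Lambda]$ by time $2r\le\ell/4$ and then decays at rate $\Lambda$. Its modulus never increases in $B$, so $|x^{k-1}-p|\le\zeta$ for all $t\ge\ell/2$.

For $t\ge\ell/2$, we therefore have $\gamma_k\ge\bar v$ and $|T^k-q|\le r/2$. As $\Lambda r\ge2$, each coordinate of $x^k-q$ with modulus greater than $r$ moves toward zero at speed at least $\bar v$. Also $|x^k-q|\le\Delta$ on $B$. Thus $e_k\le3r/2$ at time $\ell/2+\Delta/\bar v$. The first time $t^*$ at which $e_k=2r$ consequently satisfies
$$\ell/2<t^*\le\ell/2+\Delta/\bar v.$$
While $e_k\ge3r$, we have $\gamma_k\le\bar v$. Hence $\bar vt^*\ge\Delta-2Lr-3r\ge\Delta-\ell/2$.

Finally, on $[0,t^*]$ we have $\nu(e_k)=0$ and $\mu(e_{k+2})=\mu(e_{k-1})=1$. Therefore $\gamma_{k+1}=0$, and the modified solution solves (2). ∎

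### B. A Lattice Model and Its Table

For the rest of this section, Assumption 3.1 holds and $\varepsilon$ is small. Constants in error estimates may depend on $\mathcal H$, $K$, and $\tau$.

Extend $f$ and $g$ componentwise to Lipschitz maps on $\mathbb R^n$. The solutions under consideration have at most $J:=\lfloor\tau\rfloor$ jumps. By Grönwall's inequality, they all lie in a cube $[-R,R]^n$ with $R\ge1$. Set
$$M:=\lceil2R\varepsilon^{-2}\rceil+1,\qquad \delta:=\frac{2R}{M-1}\le\varepsilon^2,$$
$$Z:=\{0,\dots,M-1\}^n,\qquad\chi(x):=\delta x-R\mathbf 1.$$
For $y\in\mathbb R^n$, obtain $[y]\in Z$ by projecting $y$ coordinatewise onto the cube, applying $\chi^{-1}$, and rounding each coordinate. For a step size $h\in[\varepsilon,2\varepsilon]$, to be chosen later, define maps of $Z$ by
$$F(z):=[\chi(z)+hf(\chi(z))],\qquad G(z):=[g(\chi(z))].$$
The projection is nonexpansive and fixes nominal states. Hence, for a constant $c'$,
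$$\begin{aligned}|\chi(F(z))-\chi(z)|&\le c'\varepsilon,\\ |\chi(F(z))-\phi(t+h,j)|&\le(1+c'h)|\chi(z)-\phi(t,j)|+c'\varepsilon^2,\\ |\chi(G(z))-\phi(t,j+1)|&\le c'|\chi(z)-\phi(t,j)|+\varepsilon^2,\end{aligned}\tag{3}$$
whenever the indicated times belong to $\operatorname{dom}\phi$.

Index the lattice by $\langle z\rangle:=\sum_{l=1}^nz_l(4M)^{n-l}$. Let $S:=(J+1)(4M)^n$, and let $b$ be the least power of two with $b\ge S^2$. Then $b$ is of order $\varepsilon^{-4n}$.

A *tape* is a number $u=\sum_{i\ge1}u_ib^{-i}$ whose digits $u_i$ are indices of lattice points. It lies in $[0,2/S]$, and its *shift* $u':=bu-u_1$ is again a tape. The *table* is the tape $\theta$ with digits
$$\theta_{(J+1)\langle z\rangle+1+l}:=\langle G^l(F(z))\rangle\qquad(z\in Z,\ 0\le l\le J),$$
and all other digits zero.

A *configuration* is $a=(s,z,i,u)$, where $s\in\{0,1\}$, $z\in Z$, $i\in\{0,\dots,S\}$, and $u$ is a tape. It is *waiting* if $s=1$. Define
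$$\operatorname{load}(z):=(0,z,(J+1)\langle z\rangle,\theta),\qquad \operatorname{pop}(u):=(1,\tilde z,0,u'),$$
where $\langle\tilde z\rangle=u_1$. The successor of $a$ is
$$a^+:=\begin{cases}\operatorname{load}(z)&s=1,\\(0,z,i-1,u')&s=0,\ i\ge1,\\ \operatorname{pop}(u)&s=0,\ i=0.\end{cases}\tag{4}$$
These definitions give the following *search property*. From $\operatorname{load}(z)$, at most $S+1$ steps lead to a waiting configuration with lattice point $F(z)$, whose tape begins with
$$\langle G(F(z))\rangle,\ \dots,\ \langle G^J(F(z))\rangle.\tag{5}$$
The lattice point stays equal to $z$ until the last of these steps.

### C. The Networks

Encode $a$ by the point
$$E(a):=z+w(a)\mathbf 1,\qquad w(a):=\frac sb+\frac{\langle z\rangle}{b^2}+\frac{i+u}{b^3}\in[0,2/b].$$
It lies in $X:=[-1,M]^n$. Every step of (4) either changes $s$, or keeps $s,z$ and lowers $i$ by one. Therefore
$$|E(a^+)_l-E(a)_l|\ge\tfrac12b^{-3}\qquad(1\le l\le n).\tag{6}$$

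Any single coordinate $y=E(a)_l$ determines $a$ through elementary maps. Put $y_0:=\operatorname{saw}(y)$ and $y_{m+1}:=\operatorname{saw}(by_m)$ for $0\le m\le3$. By (1),
$$s=\operatorname{rd}(by_0),\quad\langle z\rangle=\operatorname{rd}(by_1),\quad i=\operatorname{rd}(by_2),$$
$$u=y_3,\quad u_1=\operatorname{rd}(by_3),\quad u'=y_4.$$
To recover a lattice point from its index, note that $\langle z\rangle(4M)^{l-n}$ has fractional part less than $1/4$. Thus, with $n$ roundings in parallel,
$$z_l=\operatorname{rd}\big(\langle z\rangle(4M)^{l-n}\big)-4M\operatorname{rd}\big(\langle z\rangle(4M)^{l-1-n}\big).$$

Let $\pi$ be the coordinatewise projection onto $X$. The elementary map
$$\operatorname{sel}(\lambda;x,x'):=\pi(x)+\operatorname{clip}\big(\pi(x')-\pi(x),b\sigma(\lambda)\big)$$
takes values in $X$. It equals $\pi(x)$ for $\lambda=0$ and $\pi(x')$ for $\lambda\ge1$, so it implements the case distinctions in (4).

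We thus obtain elementary maps $\operatorname{Cur},\operatorname{Nxt},\operatorname{Pop}:\mathbb R\to X$ such that, for every coordinate $y$ of every $E(a)$,
$$\operatorname{Cur}(y)=E(a),\qquad\operatorname{Nxt}(y)=E(a^+),\qquad\operatorname{Pop}(y)=E(\operatorname{pop}(u)).$$
Since $E(\operatorname{load}(z))$ is affine in $z$, we also obtain an elementary map $\operatorname{Ini}:\mathbb R^n\to X$ with
$$\operatorname{Ini}(x)=E(\operatorname{load}(z))\qquad\text{if }z\in Z,\ |x-z|\le\tfrac12-\tfrac1b.$$

Let $L=b^{O(1)}\ge2$ be a common Lipschitz constant of these four maps. Choose
$$\ell:=\tfrac14b^{-3},\qquad r:=\frac{\ell}{10L},\qquad\Lambda:=b^6L.$$
Then $\zeta=\exp(-b^3L/16)$. For large $b$, the requirements of Section IV-A hold, and the numbers $\xi_m:=(2L)^m\zeta$ satisfy
$$L\xi_m+\zeta\le\xi_{m+1},\qquad L^2\xi_m\le r\qquad(0\le m\le b).\tag{7}$$

Define
$$\beta(y):=\min\{1,\sigma(b|\operatorname{saw}(y)|-4)\},\qquad\hat s(y):=\operatorname{rd}(b\operatorname{saw}(y)).$$
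Within $3r$ of a coordinate of $E(a)$, we have $\beta=0$ and $\hat s=s$. The value $\beta=1$ will identify a coordinate that has not yet been initialized. With $v:=1/(b^4h)$, complete the definition of (2) by
$$\begin{aligned}T^1(x)&:=\operatorname{sel}\big(\beta(x_3);\operatorname{Nxt}(x_3),\operatorname{Ini}(x)\big)^1,\\ T^2(x)&:=\operatorname{Cur}(x_1)^2,\\ T^3(x)&:=\operatorname{sel}\big(\beta(x_2);\operatorname{Cur}(x_2),x\big)^3,\\ v_1(x)&:=\min\big\{1,\max\{v,\beta(x_2),1-\hat s(x_2)\}\big\},\qquad v_2:=v_3:=1.\end{aligned}$$
Here superscripts select blocks. Let $V$ denote the right-hand side of (2), and set
$$\hat f(\chi(x)):=\delta b^3V(x),\qquad\hat g(\chi(x)):=\chi(\operatorname{Pop}(x_2)).\tag{8}$$
Both maps are elementary. In the coordinates $x$, the neural flow is (2) accelerated by the factor $b^3$.

Say that $x$ *holds $a$ with error $\xi$* if $|x^k-E(a)^k|\le\xi$ for $k=1,2$ and $e_3(x)\le2r$.

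**Lemma 4.2** (Simulation). *System (2) has the following properties.*

*(a) If the state holds $a=(s,z,i,u)$ with error $\xi_m$, where $m\le b-3$, then after three phases it holds $a^+$ with error $\xi_{m+3}$. Meanwhile, it stays within distance one of the box spanned by the lattice points of $a$ and $a^+$. Each phase lasts at most $b$, except the first when $s=1$. The duration $t^*$ of that* waiting phase *satisfies $|bvt^*-1|\le1/b$.*

*(b) At every point $x$ of this waiting phase, including its endpoints, $\operatorname{Pop}(x_2)$ holds $\operatorname{pop}(u)$ with error $\xi_{m+1}$.*

*(c) Suppose that the initial state satisfies*
$$6/b\le|x_l-z_l|\le\tfrac12-\tfrac1b\qquad(1\le l\le n)\tag{9}$$
*for some $z\in Z$. After three phases, each lasting at most $b$ and staying within distance one of $z$, the state holds $\operatorname{load}(z)$ with error $\xi_1$.*

*Proof.* (a) Apply Lemma 4.1 three times, with the following data evaluated at the start of each phase.

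| $k$ | Frozen block | $p$ | $q$ | Ideal values of these three |
|---|---|---|---|---|
| 1 | $x^2$ | $\operatorname{Cur}(x_2)^3$ | $\operatorname{Nxt}(p)^1$ | $E(a)^2,\ E(a)^3,\ E(a^+)^1$ |
| 2 | $x^3$ | $\operatorname{Nxt}(x_3)^1$ | $\operatorname{Cur}(p_1)^2$ | $E(a)^3,\ E(a^+)^1,\ E(a^+)^2$ |
| 3 | $x^1$ | $\operatorname{Cur}(x_1)^2$ | $\operatorname{Cur}(p)^3$ | $E(a^+)^1,\ E(a^+)^2,\ E(a^+)^3$ |

Inductively, at the start of phase $k$ we have $e_{k-1}\le2r$, the frozen block is within $\xi:=\xi_{m+k-1}$ of its ideal value, and $|x^k-E(a)^k|\le\xi$. Then $p$ and $q$ are within $L\xi$ and $L^2\xi\le r$ of their ideal values. By (6), $\Delta\ge b^{-3}/2-2r\ge\ell$.

On $B$, blocks $k-1$ and $k+1$ are within $3r$ of their ideal values. Each occurrence of $\beta$ in $T^{k-1}$ or $T^k$ therefore vanishes. Thus $T^{k-1}$ depends only on the frozen block and equals $p$, and $|T^k-q|\le L|x^{k-1}-p|$. Also $v_k=v$ if $k=1$ and $s=1$, and $v_k=1$ otherwise.

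Lemma 4.1 therefore applies. At the end of the phase, $e_k=2r$, and block $k-1$ is within $L\xi+\zeta\le\xi_{m+k}$ of its ideal value. This is the next frozen block, so the induction continues. After the third phase, the state holds $a^+$ with error $\xi_{m+3}$.

The location claim follows from the definition of $B$. A phase with $\bar v=1$ lasts at most $\Delta+\ell/2\le M+2\le b$. If $s=1$, the step keeps $z$ and changes $s$ to zero, so the first phase satisfies
$$|vt^*-1/b|\le\ell/2+2r+(S+1)b^{-3}\le b^{-2}.$$

(b) During the waiting phase, $x_2$ is frozen within $\xi_m$ of $E(a)_2$. Thus $y:=\operatorname{Pop}(x_2)$ is within $L\xi_m$ of $E(\operatorname{pop}(u))$. It follows that $\beta(y_2)=0$ and $e_3(y)\le L^2\xi_m+L\xi_m\le2r$.

(c) Put $a=\operatorname{load}(z)$. Initially $\beta(x_2)=\beta(x_3)=1$.

For phase 1, take $p=x^3$, so that $\rho=0$, and take $q=E(a)^1$. The box $B$ lies in the cube on which $\operatorname{Ini}=E(a)$. On $B$ we have $T^3=p$, $T^1=q$, and $v_1=1$.

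For phase 2, take $p=E(a)^1$ and $q=E(a)^2$. The coordinate $x_3$ has not moved and $B$ lies in the same cube, so $T^1=p$ on $B$. This phase ends with $|x^1-E(a)^1|\le\zeta$ and $e_2=2r$.

Phase 3 is now as in (a), with $a$ in place of $a^+$ and $\xi=\zeta$. In all three phases, (9) gives $\Delta\ge4/b-r\ge\ell$. ∎

### D. Proofs of Theorem 3.2 and Corollary 3.3

*Step 1: choice of $h$.* We choose $h$ so that jumps rarely interrupt a search. Let $\Sigma$ be the set of pairs $(\phi_0,t_j-t_{j-1})$, where $\phi_0\in K$, $t_0=0$, and $t_1\le\dots\le t_j$ are the first $j\ge1$ jump times of some element of $\mathcal S^{\le\tau}_{\mathcal H}(\phi_0)$.

The set $\Sigma$ is compact. Indeed, the flow arcs and jumps generated by $f$ and $g$ depend continuously on $(\phi_0,t_1,\dots,t_j)$. They form an admissible solution exactly when each arc has zero duration or lies in $C$, each arc ends in $D$, and $t_j+j\le\tau$. These are closed conditions. By (A3), the section of $\Sigma$ over almost every $\phi_0$ has at most $J$ points.

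Put $\kappa:=(\tau+2)/b$. Call $(\phi_0,h)\in K\times[\varepsilon,2\varepsilon]$ *bad* if $|t-mh|\le\kappa$ for some $(\phi_0,t)\in\Sigma$ and some integer $m\ge1$. Only $m\le(\tau+1)/\varepsilon$ can occur, so the bad pairs form a compact set. For almost every $\phi_0$, the bad values of $h$ have measure at most $2\kappa J(\tau+1)/\varepsilon$. By Fubini's theorem, we can fix $h$ so that the bad initial conditions have volume $O(1/(b\varepsilon^2))$.

Add to them the initial conditions for which $\chi^{-1}(\phi_0)$ fails (9), which have volume $O(1/b)$. The resulting set $K_0$ has volume $O(\varepsilon^2)$.

*Step 2: timing.* Let $\phi$ start in $K\setminus K_0$, and consider its neural solution under (8). After the acceleration by $b^3$, a waiting phase lasts $h$ up to an error $h/b$. Any other phase lasts at most $b^{-2}$.

Lemma 4.2 covers the first $b-3$ phases and jumps, provided that each jump occurs in a waiting phase. This number is sufficient. Within the horizon there are $O(1/\varepsilon)$ waiting phases, each followed by $O(S)$ other phases, and $S/\varepsilon=o(b)$. In particular, all nonwaiting phases together last at most $1/b$.

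Consider a flow interval that begins at the start of a waiting phase. Measured from the beginning of the interval, its waiting phases are numbered $m=0,1,\dots$. Phase $m$ begins within $\kappa$ of $mh$ and, unless interrupted, ends within $\kappa$ of $(m+1)h$. Since $\phi_0\notin K_0$, a jump ending this interval occurs in a waiting phase. By Lemma 4.2(b), the next flow interval again begins at the start of a waiting phase. This argument includes intervals of length zero.

The first flow interval differs only in that it starts with Lemma 4.2(c) and one search, which together take time at most $1/b$. By (A2) and the bound on nominal speeds, first jump times have a positive lower bound independent of $\varepsilon$. They therefore exceed $\kappa$ for small $\varepsilon$. By induction, every jump occurs in a waiting phase.

*Step 3: tracking.* By the search property, each search replaces the lattice point $z$ by $F(z)$. There are at most $J$ jumps, so by (5) and Lemma 4.2(b), each jump replaces $z$ by $G(z)$. By Lemma 4.2 and the first inequality in (3), $\psi$ is always within $O(\varepsilon)$ of $\chi(z)$, where $z$ is the current lattice point.

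Let $z^{(j)}$ be the lattice point of the first waiting phase in flow interval $j$, and put $\alpha_j:=|\chi(z^{(j)})-\phi(t_j,j)|$. Then $\alpha_0=O(\varepsilon)$, and the error before that first waiting phase is also $O(\varepsilon)$. Afterward, at elapsed time $t$ in interval $j$, the lattice point is $F^m(z^{(j)})$ with $|m-\lfloor t/h\rfloor|\le1$.

Iterate the second inequality in (3) for $\lfloor t/h\rfloor$ steps, and use the first inequality and the nominal speed bound for the remainder. This gives
$$|\chi(F^m(z^{(j)}))-\phi(t_j+t,j)|=O(\alpha_j+\varepsilon).$$
The third inequality in (3) then gives $\alpha_{j+1}=O(\alpha_j+\varepsilon)$. Hence $\mathcal E=O(\varepsilon)$ uniformly on $K\setminus K_0$.

*Step 4: conclusion.* All targets and all values of $\operatorname{Pop}$ lie in $X$. Thus $\chi(X)$ is invariant under the neural flows and jumps, and $\mathcal E\le2R+2$ on all of $K$. Since $\operatorname{vol}K_0=O(\varepsilon^2)$,
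$$\int_K\mathcal E^2=O(\varepsilon^2).\tag{10}$$

For small $\varepsilon$, we have $\log b\le5n\log(1/\varepsilon)$. Apply Lemma 2.2(i) to (8), and run the construction with $\varepsilon^2$ in place of $\varepsilon$ to absorb the constant in (10). This proves Theorem 3.2. The networks have at most $c_0^2n^2\log(1/\varepsilon)$ neurons, which gives Corollary 3.3(i).

For Corollary 3.3(ii), apply Lemma 2.2(ii) with $p$ equal to the integer part of a small absolute multiple of $d$, and pad with identity layers. The number of neurons is $O(\varepsilon^{-4n/p})$, so (10) gives the rate $O(N^{-p/(2n)})$. ∎

## V. Optimality of the Approximation Rates

Section IV shows that lower bounds for approximating $f$ need not apply to solutions. The bounds below concern solutions directly and allow arbitrary real parameters.

### A. Mean-Square Error

We adapt the counting of affine pieces used for static approximation, as in [21].

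**Theorem 5.1** (Logarithmic Size Is Necessary). *Let $n\ge2$, $\tau>0$, $K=[0,1]^n$, $C=[-2,2]\times\mathbb R^{n-1}$, $D=\varnothing$, and $f(x)=(0,x_1^2,0,\dots,0)$. There is $c=c(n,\tau)>0$ such that every ReLU neural hybrid equation with at most $N$ neurons satisfies*
$$\int_K\mathcal E^2\ge c\,2^{-7N}.$$

*Proof.* Activation patterns partition $K$ into at most $2^N$ convex sets, on each of which $\hat f$ is affine. One such set $A$ has volume $\omega\ge2^{-N}$. Put $\rho:=\omega/(4n)$ and
$$A':=\{x:x+[-\rho,\rho]^n\subset A\}.$$
We obtain $A'$ from $A$ by eroding in each coordinate direction in turn. By convexity, each erosion removes length at most $2\rho$ from each line in that direction. Hence $\operatorname{vol}A'\ge\omega/2$.

Let $t:=\min\{\tau,1\}\rho/2$. If $x\in A'$ and $\mathcal E(x)\le\rho/2$, the neural solution from $x$ stays in $A$ up to time $t$. There it solves a fixed affine equation. Thus there is an affine function $\alpha$ such that, for all these $x$,
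$$\mathcal E(x)\ge|x_2+tx_1^2-\alpha(x)|.$$
A monic quadratic has modulus at most $y$ only within distance $\sqrt y$ of one of its complex roots. Set $\lambda:=t\omega^2/256\le\rho/2$. On each line parallel to the first axis, the right-hand side is then at most $\lambda$ on a set of length at most $4\sqrt{\lambda/t}=\omega/4$.

It follows that $\mathcal E\ge\lambda$ on a set of volume at least $\omega/4$. Therefore $\int_K\mathcal E^2\ge\lambda^2\omega/4\ge c\,\omega^7$. ∎

### B. Uniform Error

Uniform approximation forces $\hat f$ to vanish near the sinks of $f$. The zeros of a network do not depend on any computation performed by its flow, and their possible arrangements can be counted. We use two published results.

**Proposition 5.2** (Horn [22, Thm. 6]). *Let $A_0\subset A_1\subset A_2\subset\mathbb R^n$ be nonempty and convex, with $A_0,A_2$ compact and $A_1$ open relative to $A_2$. Let $\Phi:\mathbb R^n\to\mathbb R^n$ be continuous. Suppose that, for some integer $q\ge1$, $\Phi^j(A_1)\subset A_2$ for $1\le j<q$ and $\Phi^j(A_1)\subset A_0$ for $q\le j<2q$. Then $\Phi$ has a fixed point in $A_0$.*

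**Proposition 5.3** (Warren's Bound [23], in the form of [24]). *A family of $s\ge P$ real polynomials in $P$ variables, each of degree at most $q\ge1$, takes at most $(8eqs/P)^P$ sign vectors in $\{-,0,+\}^s$.*

The next lemma extends the counting method of Goldberg and Jerrum [24] from values of a network to the existence of zeros.

**Lemma 5.4** (Patterns of Zeros). *Fix boxes $B_1,\dots,B_k\subset\mathbb R^n$. As $\hat f:\mathbb R^n\to\mathbb R^n$ ranges over all ReLU networks with at most $P$ parameters, the set $\{i:0\in\hat f(B_i)\}$ takes at most*
$$2^P\big(8e(n+1)k\,16^P\big)^P$$
*values.*

*Proof.* There are at most $2^P$ sequences of hidden widths. Fix one, with $N$ neurons, and note that $N+n\le P$.

Prescribe which neurons are active. All preactivations and outputs then become affine in $x$, with coefficients that are polynomials of degree at most $P$ in the parameters. The network vanishes somewhere in $B_i$ if and only if, for one of the $2^N$ prescriptions, a system of $N+4n$ weak linear inequalities is feasible. These inequalities require the prescribed preactivation signs, zero outputs, and $x\in B_i$.

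The feasible set is a bounded polyhedron, so it is nonempty exactly when it has a vertex. By Cramer's rule, this is decided by the signs of the $n\times n$ minors of the coefficient matrix and the $(n+1)\times(n+1)$ minors of the augmented matrix. Over all boxes and prescriptions, there are at most $k\,2^{2N+4n}\le k\,16^P$ such minors. Each has degree at most $(n+1)P$. Apply Proposition 5.3. ∎

Let $\mathcal F$ be the class of $1$-Lipschitz vector fields on $\mathbb R^n$ that vanish outside $[0,1]^n$. We regard them as hybrid systems with $C=\mathbb R^n$ and $D=\varnothing$.

**Theorem 5.5** (Optimal Uniform Rate). *Let $n\ge1$ and $\tau>0$.*

*(i) Under (A1), for each compact $K\subset C\cup D$, ReLU neural hybrid equations with at most $P$ parameters achieve $\sup_K\mathcal E=O(P^{-2/n})$.*

*(ii) There is $c=c(n,\tau)>0$ such that, for each $P\ge2$, some $f\in\mathcal F$ satisfies*
$$\sup_{[0,1]^n}\mathcal E\ge cP^{-2/n}$$
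*for every ReLU neural hybrid equation with at most $P$ parameters.*

*(iii) There is a single $f\in\mathcal F$ for which (ii) holds for all $P\ge2$, with lower bound $cP^{-2/n}(\log P)^{-2}$ and a possibly smaller $c$.*

*Proof.* Part (i) follows from earlier work. Extend $f$ and $g$, and take a cube containing the unit neighborhood of all nominal solutions considered. By [8, Thm. 2], a Lipschitz function on a cube can be approximated uniformly to $O(P^{-2/n})$ by a fully connected ReLU network of constant width with $P$ parameters. Apply this to each component of $f$ and $g$. As in [1, Prop. 3.8], Grönwall's inequality and the Lipschitz bound at jumps give the same order for solutions while they remain in the cube. For large $P$, this estimate keeps them there.

For (ii), we may assume $\tau\le1$. Define the $1$-Lipschitz fields
$$f_0(y):=\operatorname{clip}\big((1,0,\dots,0),\sigma(6-|y|)\big),\qquad f_1(y):=\operatorname{clip}\big(-y,\sigma(6-|y|)\big).$$
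Both vanish for $|y|\ge6$. For $|y|\le3$, the first is a unit drift and the second equals $-y$.

Divide a cube $Q\subset[0,1]^n$ of side $a$ into $k=m^n$ equal cells with centers $o_i$. Put $\lambda:=a/(12m)$ and $B_i:=o_i+[-2\lambda,2\lambda]^n$. Given $I\subset\{1,\dots,k\}$, define $f_I$ on cell $i$ by $\lambda f_1((x-o_i)/\lambda)$ if $i\in I$, and by $\lambda f_0((x-o_i)/\lambda)$ otherwise. Set $f_I=0$ outside $Q$. The pieces vanish on cell boundaries, so $f_I\in\mathcal F$.

Suppose that a network satisfies $\sup_Q\mathcal E\le\lambda\tau/10$ for $f_I$. We claim that
$$I=\{i:0\in\hat f(B_i)\}.\tag{11}$$
Work in the coordinates $y=(x-o_i)/\lambda$.

If $i\notin I$, a zero of $\hat f$ in $B_i$ gives a stationary neural solution. The nominal solution from that point moves a distance $\tau$, contradicting the error bound.

If $i\in I$, the neural flow $\Phi_t$ satisfies $|\Phi_t(y)|\le e^{-t}+\tau/10$ for $|y|<1$ and $0\le t\le\tau$. Since $e^{-\tau/2}+\tau/10<1$, Proposition 5.2 applies, for every $q$, to $\Phi_{\tau/(2q)}$ with
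$$A_0=\{|y|\le e^{-\tau/2}+\tau/10\},\quad A_1=\{|y|<1\},\quad A_2=\{|y|\le2\}.$$
Thus $A_0$ contains a point fixed by $\Phi_{\tau/(2q)}$. The vector field averages to zero along its orbit. As $q\to\infty$, these orbits shrink along a subsequence to a point of $A_0$, which is a zero by continuity. This proves (11).

The base-two logarithm of the bound in Lemma 5.4 is $P\log_2k+O(P^2)$, with constant depending only on $n$. It is smaller than $k$ when $m=\lceil c_nP^{2/n}\rceil$ and $c_n$ is large enough. Hence some $I$ satisfies (11) for no network with at most $P$ parameters. For this $I$, all such networks satisfy
$$\sup_Q\mathcal E>\frac{a\tau}{120m}\ge c\,aP^{-2/n}.\tag{12}$$
Taking $Q=[0,1]^n$ proves (ii).

For (iii), choose disjoint cubes $Q_l\subset[0,1]^n$ of side $1/(2l^2)$, for $l\ge1$. On $Q_l$, use the field given by (12) for $2^l$ parameters, and set $f=0$ elsewhere. Then $f\in\mathcal F$, and each $Q_l$ is invariant under the nominal flow. Apply (12) with $l=\lceil\log_2P\rceil$. ∎

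For $n\ge3$, the system in (iii) also satisfies the hypotheses of Theorem 3.2. Its solutions can be approximated to root-mean-square accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ parameters, while uniform accuracy $\varepsilon$ requires $\varepsilon^{-n/2+o(1)}$ parameters.

## VI. Example

Consider the bouncing ball of [1, Sec. V], now also moving horizontally at unit speed. Let $x_1$ be its height, $x_2$ its vertical velocity, and $x_3$ its horizontal position. The data are
$$f(x)=(x_2,-9.8,1),\qquad g(x)=(x_1,-0.8x_2,x_3),$$
$$C=\{x:x_1\ge0\text{ or }x_2\ge0\},\qquad D=\{x:x_1\le0,\ x_2\le0\}.$$
Take $K=[0.5,10]\times[-3,3]\times[0,1]$. Conditions (A1) and (A2) are immediate. Each solution from $K$ meets $D$ only when $x_1=0$ and $x_2<0$. It cannot flow further in $C$ from there, and its jump takes it out of $D$. Solutions are therefore unique, so (A3) holds.

For every $\tau>0$, Corollary 3.3 gives a mean-square error that decays exponentially in $N$, compared with $O(1/N)$ from [1, Thm. 4.2].

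## VII. Conclusions

In each dimension $n\ge3$, under Assumption 3.1, the worst-case number of ReLU neurons needed for root-mean-square accuracy $\varepsilon$ is of order $\log(1/\varepsilon)$. For uniform accuracy over Lipschitz systems, the worst-case number of parameters is of order $\varepsilon^{-n/2}$. Discarding a small set of initial conditions lets the flow perform a long computation within the error tolerance. Uniform accuracy also forces the zeros of the network to record the sinks of the nominal system.

We do not know whether (A3) can be removed. The relay requires three coordinates, and we leave the optimal mean-square rate in the plane open.
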